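\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\Tr}{\mathrm{Tr}\;\!}

\begin{document}

\title{\bf On the singular values of powers of random matrices:
a proof by induction on the degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mathbf X$ be an $n\times n$ matrix whose entries are independent complex
random variables with mean zero, variance one and uniformly bounded fourth
moments satisfying a Lindeberg condition. Alexeev, G\"otze and Tikhomirov
proved that, for fixed $m$, the expected distribution function of the squared
singular values of $n^{-m/2}\mathbf X^m$ converges uniformly to the
distribution function with moments $\frac1{mk+1}\binom{mk+k}{k}$.
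We give a short proof of this theorem. It rests on one induction on the degree,
applied to products of entries of monomials in the truncated matrix and its
adjoint. It needs no resolvent estimates, no variance bounds, and no
enumeration of paths, trees or partitions.
\end{abstract}

\section{Introduction}

Consider independent complex random variables $X_{jk}$, $j,k\ge1$, and put
$\mathbf X=(X_{jk})_{j,k=1}^n$. For a fixed integer $m\ge1$, let
$s_1,\ldots,s_n$ be the singular values of $\mathbf W=n^{-m/2}\mathbf X^m$,
and set
$$
F_n^{(m)}(x)=\E\frac1n\sum_{k=1}^n I\{s_k^2\le x\},
$$
where $I\{\cdot\}$ is the indicator function. We write $G^{(m)}$ for the
distribution function whose moments are the Fuss--Catalan numbers
$$
\alpha_k(m)=\frac1{mk+1}\binom{mk+k}{k},\qquad k\ge0 .
$$
Our purpose is a short proof of the following result of Alexeev, G\"otze and
Tikhomirov \cite[Theorem 1.1]{AGT2}.

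\begin{thm}\label{main}
Suppose that $\E X_{jk}=0$, $\E|X_{jk}|^2=1$ and $\E|X_{jk}|^4\le M<\infty$
for all $j,k$, and that for every $\tau>0$
\begin{equation}\label{lind}
L_n(\tau):=\frac1{n^2}\sum_{j,k=1}^n\E|X_{jk}|^4I\{|X_{jk}|>\tau\sqrt n\}\to0
\quad\text{as }n\to\infty .
\end{equation}
Then for every fixed $m\ge1$
$$
\lim_{n\to\infty}\sup_x|F_n^{(m)}(x)-G^{(m)}(x)|=0 .
$$
\end{thm}

For identically distributed entries, (\ref{lind}) holds by dominated
convergence. This gives

\begin{cor}
The conclusion of Theorem \ref{main} holds if the $X_{jk}$ are independent and
identically distributed with mean zero, variance one and finite fourth moment.
\end{cor}

Oravecz \cite{Oravecz} found the numbers $\alpha_k(m)$ as moments of powers of
a circular element. Kemp and Speicher \cite{KS} rederived them by a bijection
on non-crossing pairings, and Dubach and Peled \cite{DP} treated general words
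in independent matrices by the genus expansion. Convergence in moments to free
limits goes back to Voiculescu \cite{Voi} for Gaussian entries and to Dykema
\cite{Dyk} for non-Gaussian ones. Alexeev, G\"otze and Tikhomirov gave two
proofs under the assumptions above. The first \cite{AGT1} is the closest to
ours. It expands the trace over paths of indices, classifies the paths by their
graphs, and counts the surviving trees by an explicit bijection. The second
\cite{AGT2} uses Stieltjes transforms. It requires bounds for variances and for
derivatives of resolvents, and the analysis of a system of equations for mixed
traces. G\"otze, K\"osters and Tikhomirov \cite[Section 8.1.3]{GKT} later
treated powers under a Lindeberg condition for the second moment, by comparison
with Gaussian matrices and free probability.

We also use moments, but we never expand a trace over paths. Instead we prove a
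stronger statement which is suited to induction: in the expectation of any
product of entries of monomials, each monomial may be replaced by a scalar
multiple of the identity (Lemma \ref{entries}). Expanding such a product in one
random variable produces products of the same kind and of lower degree. The
induction hypothesis therefore bounds the error terms, removes the off-diagonal
terms and factorizes the main term, all at once. What remains is a recursion,
which we solve in one paragraph (Lemma \ref{count}).

Several ingredients are borrowed. The truncation is that of \cite{AGT1}, taken
at a fixed level. Expansion in one entry is a polynomial form of the approximate
integration by parts of Khorunzhy, Khoruzhenko and Pastur \cite{KKP}, which is
also used in \cite{AGT2}. The recursion (\ref{rec}) is the Schwinger--Dyson
equation of a circular element; its derivation for Gaussian matrices by
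integration by parts is standard, cf.\ \cite[Section 5.4]{AGZ}. The statement of
Lemma \ref{count} is the result of Oravecz, and our proof of it uses the balance
and rotation arguments of Kemp, Mahlburg, Rattan and Smyth
\cite[Section 2]{KMRS}. The contribution of this note is the induction of Lemma
\ref{entries}, which we have not found elsewhere. The proof of Theorem
\ref{main} quotes only three classical facts: Lagrange inversion, the method of
moments, and P\'olya's theorem on uniform convergence.

\section{Auxiliary results}

\subsection{Truncation}

Let $\mathbf Y$ be the $n\times n$ matrix with entries
$Y_{jk}=n^{-1/2}X_{jk}I\{|X_{jk}|\le\sqrt n\}$, and let $\widetilde F_n^{(m)}$
be the expected distribution function of the squared singular values of
$\mathbf Y^m$. Then
\begin{equation}\label{trunc}
\sup_x|F_n^{(m)}(x)-\widetilde F_n^{(m)}(x)|
\le\sum_{j,k=1}^n\Pr\{|X_{jk}|>\sqrt n\}\le L_n(1)\to0 .
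\end{equation}
The entries of $\mathbf Y$ are independent, and each entry $y=Y_{jk}$ satisfies
\begin{equation}\label{mom}
|\E y|\le\frac M{n^2},\qquad
\Big|\E|y|^2-\frac1n\Big|\le\frac M{n^2},\qquad
\E|y|^p\le\frac M{n^{3/2}}\quad(p\ge3).
\end{equation}
The first two bounds follow from
$\E|X_{jk}|^pI\{|X_{jk}|>\sqrt n\}\le Mn^{(p-4)/2}$ for $p=1,2$. The third
follows from $|y|\le1$ and $\E|X_{jk}|^3\le M^{3/4}\le M$.

\subsection{Words}

A \emph{word} is a finite, possibly empty, string in two letters $a$ and $a^*$.
It is \emph{balanced} if the two letters occur equally often. For a square
matrix $\mathbf Z$, let $w(\mathbf Z)$ be the product obtained from the word $w$
by substituting $\mathbf Z$ for $a$ and the adjoint $\mathbf Z^*$ for $a^*$. The
empty word gives the identity matrix. Define numbers $\varphi(w)$ by
$\varphi(\varnothing)=1$ and
\begin{equation}\label{rec}
\varphi(aw)=\sum_{w=ua^*v}\varphi(u)\varphi(v),\qquad
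\varphi(a^*w)=\sum_{w=uav}\varphi(u)\varphi(v).
\end{equation}
Each sum has one term for every occurrence of the indicated letter in $w$. By
induction on the length, $\varphi(w)=0$ unless $w$ is balanced, and $\varphi$ is
unchanged when the two letters are interchanged.

\subsection{Fuss--Catalan numbers}

The equation
\begin{equation}\label{fc}
A(t)=1+tA(t)^{m+1}
\end{equation}
determines the coefficients of a formal power series $A(t)$ recursively. By
Lagrange inversion, its $k$-th coefficient for $k\ge1$ is
$\frac1k\binom{mk+k}{k-1}=\alpha_k(m)$; see also \cite[Section 7.5]{GKP}. Thus
$A(t)=\sum_{k\ge0}\alpha_k(m)t^k$ is the only solution of (\ref{fc}).

\section{The proof of the main result}

Below, $\delta_{jk}$ is the Kronecker symbol and
$\mathbf e_1,\ldots,\mathbf e_n$ are the coordinate vectors.

\begin{lem}\label{entries}
Let $\mathbf Y$ be any $n\times n$ matrix with independent entries satisfying
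(\ref{mom}), and let $\mathbf Z$ be obtained from it by putting zeros in at most
$q$ non-random positions. Then for all words $w_1,\ldots,w_r$ and all indices
$j_s,k_s\in\{1,\ldots,n\}$
\begin{equation}\label{key}
\E\prod_{s=1}^r[w_s(\mathbf Z)]_{j_sk_s}
=\prod_{s=1}^r\varphi(w_s)\delta_{j_sk_s}+O(n^{-1/2}),
\end{equation}
where the implied constant depends only on $M$, $q$ and the words.
\end{lem}

\begin{proof}
We use induction on the total length $d$ of the words, for all $r$ and $q$
simultaneously. For $d=0$ the formula is exact. For $d\ge1$ we reorder the
factors so that $w_1$ is not empty. We may assume that $w_1=aw$; otherwise we
replace $\mathbf Y$ by $\mathbf Y^*$ and interchange the two letters in all the
words. Put $j=j_1$, $k=k_1$ and
$$
\Pi(\mathbf Z)=\prod_{s=2}^r[w_s(\mathbf Z)]_{j_sk_s},\qquad
\pi=\prod_{s=2}^r\varphi(w_s)\delta_{j_sk_s}.
$$
The left side of (\ref{key}) equals $\sum_{l=1}^nT_l$, where
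$$
T_l=\E Z_{jl}\,[w(\mathbf Z)]_{lk}\,\Pi(\mathbf Z).
$$

If $(j,l)$ is one of the positions set to zero, then $T_l=0$. Otherwise put
$y=Y_{jl}$ and write
$$
\mathbf Z=\mathbf Z_0+y\,\mathbf e_j\mathbf e_l^T,\qquad
\mathbf Z^*=\mathbf Z_0^*+\overline y\,\mathbf e_l\mathbf e_j^T .
$$
The matrix $\mathbf Z_0$ is independent of $y$, and it is of the kind considered
in the lemma, with $q+1$ in place of $q$. Substitute these expressions for the
$d-1$ letters of $w,w_2,\ldots,w_r$ and multiply out. Each choice of a rank-one
summand \emph{cuts} a matrix entry into two, since
$$
[\mathbf A\mathbf e_j\mathbf e_l^T\mathbf B]_{gh}=A_{gj}B_{lh},\qquad
[\mathbf A\mathbf e_l\mathbf e_j^T\mathbf B]_{gh}=A_{gl}B_{jh}.
$$
So $T_l$ is a sum of $2^{d-1}$ terms. A term with $p$ cuts, $i$ of them at
letters $a^*$, has the form
$$
\E\big(y^{\,p+1-i}\,\overline y^{\,i}\big)\cdot\E Q,
$$
where $Q$ is a product of entries of words in $\mathbf Z_0$ of total length
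$d-1-p$. The induction hypothesis applies to $Q$, and in particular
$\E Q=O(1)$. By (\ref{mom}), the term is $O(n^{-1})$ if $p=1$ and $O(n^{-3/2})$
otherwise. Hence $T_l=O(n^{-1})$ for every $l$.

Now let also $l\notin\{j,k\}$, and consider a term with one cut. If the cut lies
outside $w$, then $Q$ has the factor $[w(\mathbf Z_0)]_{lk}$. If it lies at a
letter $a$ of $w=uav$, then $Q$ has the factor $[u(\mathbf Z_0)]_{lj}$. Both
entries are off the diagonal, so in these cases $\E Q=O(n^{-1/2})$ by the
induction hypothesis, and the term is $O(n^{-3/2})$. Only the cuts at letters
$a^*$ of $w$ remain. Using (\ref{mom}), the induction hypothesis and
(\ref{rec}), we obtain
\begin{align*}
T_l&=\E|y|^2\sum_{w=ua^*v}
\E[u(\mathbf Z_0)]_{ll}\,[v(\mathbf Z_0)]_{jk}\,\Pi(\mathbf Z_0)+O(n^{-3/2})\\
&=\frac1n\sum_{w=ua^*v}\varphi(u)\varphi(v)\,\delta_{jk}\,\pi+O(n^{-3/2})
=\frac1n\,\varphi(w_1)\,\delta_{jk}\,\pi+O(n^{-3/2}).
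\end{align*}
This holds for all but at most $q+2$ values of $l$, and $T_l=O(n^{-1})$ for the
others. The constants are uniform, because the words occurring in the products
$Q$ come from a finite list determined by $w_1,\ldots,w_r$. Summation over $l$
gives (\ref{key}).
\end{proof}

Apply the lemma to the truncated matrix $\mathbf Y$, with $q=0$, $r=1$ and
$j_1=k_1$. For every word $w$ we get
\begin{equation}\label{trace}
\lim_{n\to\infty}\frac1n\E\Tr w(\mathbf Y)=\varphi(w).
\end{equation}
In particular, $\varphi$ inherits the cyclic property of the trace:
$\varphi(uv)=\varphi(vu)$.

\begin{lem}\label{count}
For all $k\ge0$ we have $\varphi\big((a^ma^{*m})^k\big)=\alpha_k(m)$.
\end{lem}

\begin{proof}
Put $b=a^{*m}a^m$, and for $0\le j\le m$ put
$$
\beta_{j,k}=\varphi(a^jb^ka^{*j}),\qquad A_j(t)=\sum_{k\ge0}\beta_{j,k}t^k .
$$
By the cyclic property, $\beta_{0,k}=\varphi\big((a^ma^{*m})^k\big)$. Since
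$a^mb^ka^{*m}=(a^ma^{*m})^{k+1}$, we have $\beta_{m,k}=\beta_{0,k+1}$, that is,
$A_0=1+tA_m$.

For $1\le j\le m$, apply (\ref{rec}) with $w=a^{j-1}b^ka^{*j}$. The letters
$a^*$ of $w$ form $k+1$ blocks, each of length at least $j$, and the block
numbered $i=0,\ldots,k$ is preceded by $a^{j-1}b^i$. So in a splitting
$w=ua^*v$ the word $u$ is balanced exactly when the marked letter is the $j$-th
of its block. For block $i$ this gives $u=a^{j-1}b^ia^{*(j-1)}$. The word $v$ is
empty if $i=k$; otherwise it is $b^{k-i}$ with its first $j$ letters moved to
the end. In both cases $\varphi(v)=\beta_{0,k-i}$. Therefore
$$
\beta_{j,k}=\sum_{i=0}^k\beta_{j-1,i}\,\beta_{0,k-i},
\qquad\text{that is,}\qquad A_j=A_{j-1}A_0 .
$$
It follows that $A_m=A_0^{m+1}$, so $A_0$ solves (\ref{fc}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By (\ref{trace}) and Lemma \ref{count}, for every $k\ge0$
$$
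\int x^k\,d\widetilde F_n^{(m)}(x)
=\frac1n\E\Tr(\mathbf Y^m\mathbf Y^{*m})^k\to\alpha_k(m).
$$
Since $\alpha_k(m)\le2^{(m+1)k}$, these moments determine $G^{(m)}$, whose
support lies in $[-2^{m+1},2^{m+1}]$. By the method of moments
\cite[Theorems 30.1 and 30.2]{Bil}, $\widetilde F_n^{(m)}$ converges weakly to
$G^{(m)}$. The limit is continuous by Lemma \ref{cont} of the Appendix, and weak
convergence to a continuous distribution function is uniform (P\'olya's
theorem). Together with (\ref{trunc}), this proves the theorem.
\end{proof}

\begin{rem}
Condition (\ref{lind}) was used only in (\ref{trunc}). It can be dropped, under
the remaining assumptions of Theorem \ref{main}, by the rank argument of
\cite[Lemma 3.1]{GKT}. Indeed, for two $n\times n$ matrices $\mathbf A$ and
$\mathbf B$, the empirical distribution functions of the squared singular values
differ by at most $n^{-1}\mathrm{rank}(\mathbf A-\mathbf B)$
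\cite[Theorem A.44]{BS}. The rank of $\mathbf W-\mathbf Y^m$ is at most $m$
times the number of truncated entries, and this number has mean at most $M$.
Hence the left side of (\ref{trunc}) is at most $mM/n$.
\end{rem}

\section{Appendix}

The continuity of $G^{(m)}$ is well known. We include a proof for completeness.

\begin{lem}\label{cont}
The distribution $G^{(m)}$ has no atoms.
\end{lem}

\begin{proof}
Let $h(z)=\int\frac z{z-x}\,dG^{(m)}(x)$ in the upper half-plane. For large
$|z|$ we have $h(z)=A(1/z)$. By (\ref{fc}) and analytic continuation,
$$
h(z)^{m+1}=z\,(h(z)-1)
$$
in the whole upper half-plane. Thus $|h(z)|\le1$ or $|h(z)|^m\le2|z|$, so $h$ is
bounded on bounded sets. The same equation then shows that $h(z)\to0$ as
$z\to0$. By dominated convergence, the mass of $G^{(m)}$ at a real point $x_0$
equals
$$
\lim_{v\downarrow0}\int\frac{iv}{x_0+iv-x}\,dG^{(m)}(x)
=\lim_{v\downarrow0}\frac{iv}{x_0+iv}\,h(x_0+iv).
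$$
This limit is zero both for $x_0\ne0$ and for $x_0=0$.
\end{proof}

\end{document}
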